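# SHARP GENERALIZATION BOUNDS FOR A LEARNING-BASED SPARSE RECOVERY ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unrolled algorithms for sparse recovery learn their regularization parameters from training problems. One such algorithm, `PLISA`, learns two parameters for each of $d$ coordinates. Chen, Sun and Song bounded its generalization gap after $m$ training problems by $\sqrt{d\log m/m}$ times a bound on the loss. We determine the worst-case order of this gap. For $s$-sparse problems it is

$$s\Lambda_T^2\Big(\min\Big\{1,\sqrt{\tfrac{d}{sm}}\Big\}+\tau\min\Big\{1,\sqrt{\tfrac dm}\Big\}\Big),$$

where $\Lambda_T$ is the largest threshold in the last block and $\tau\le 1/2$ measures how far the restricted Hessians are from diagonal. For weakly coupled problems the sample complexity is therefore of order $d/s$, which is below the number of parameters. The gap also decays geometrically with depth until the thresholds reach their targets. A refinement covers problems with shared supports. Using locally decodable codes, we show that the coupling term is necessary even for linear regression, up to a factor $s^{o(1)}$.

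## 1 INTRODUCTION

Many estimation tasks ask for a sparse vector $\beta^*\in\mathbb R^d$ given observations $Z_{1:n}$. When related tasks arise repeatedly, the parameters of an iterative solver can be fitted to solved examples. Chen, Sun & Song (2022) introduced `PLISA` for this purpose. It unrolls the path-following method of Wang et al. (2014) and learns a threshold schedule for every coordinate.

Their Theorem 4.1 bounds the generalization gap by a quantity of order $\sqrt{d\log m/m}$. The implicit constant contains a uniform bound on the loss. In their argument this bound has order $s\Lambda_0^2$, where $\Lambda_0$ is the scale of the initial thresholds. Their result thus reads

$$O\big(s\Lambda_0^2\sqrt{d\log m/m}\big).\tag{1}$$

It leaves two questions open.

1. **Sample size:** Each problem involves about $s$ coordinates. Must the number of training problems still exceed the number of parameters?
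2. **Tightness:** What is the true dependence of the gap on sparsity, dimension and depth?

We answer both questions, with three contributions.

**1. A stronger upper bound.** Theorem 3.1 replaces the factor $s$ in (1) by $\sqrt s+\tau s$. It also removes $\log m$, replaces $\Lambda_0$ by $\Lambda_T$, and holds for every number of blocks. The gain in $s$ comes from separating the parameters of each coordinate from the field that the other coordinates exert on it.

**2. Matching lower bounds.** Theorem 4.1 shows that the resulting rate is optimal. Theorem 5.1 nearly attains it using only least-squares problems.

**3. A corrected hypothesis.** The proof of (1) relies on the iterates being sparse. We show that the stated assumptions do not imply this, and that the theorem fails without it. We assume this property explicitly and give a sufficient condition for it.

## 2 `PLISA` AND THE LEARNING-TO-LEARN SETTING

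A problem is a pair $(Z_{1:n},\beta^*)$. We write $L(\beta)=L_n(Z_{1:n},\beta)$ for its empirical loss, $z=\nabla L(\beta^*)$, and $S^*=\operatorname{supp}\beta^*$. Unmarked norms are Euclidean or spectral.

### 2.1 ARCHITECTURE

`PLISA` has $T$ blocks of $K$ layers. Put $N=KT$ and $\beta^0=0$. Layer $l$ lies in block $t=\lceil l/K\rceil$ and computes

$$\lambda_j^l=\max\{r_j^t|\nabla_jL(0)|,\lambda_j^*\},\qquad
\beta_j^l=\mathcal T_{\alpha\lambda_j^l}\big(\beta_j^{l-1}-\alpha\nabla_jL(\beta^{l-1})-\alpha p_w(\lambda_j^l,\beta_j^{l-1})\big).$$

Here $\mathcal T$ is soft thresholding and $p_w=\sum_{i=1}^3w_ip^{(i)}$ for a probability vector $w$. The $p^{(i)}$ are the derivatives of the concave parts of the $\ell_1$, MCP and SCAD penalties, so $p^{(1)}=0$. We use the following standard properties.

- $p^{(i)}(\lambda,0)=0$ and $|p^{(i)}(\lambda,x)|\le\lambda$.
- $p^{(i)}$ is $1$-Lipschitz in $\lambda$.
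- The difference quotients of $p_w(\lambda,\cdot)$ lie in $[-\xi_w,0]$, where $\xi_w$ is linear in $w$.

The parameter $\theta=(r,\lambda^*,w,\alpha)$ ranges over the set $\Theta$ defined by

$$r_j\in[0.9,\bar r],\qquad\lambda_j^*\in[\underline\lambda_j,\lambda_{\max}],\qquad\xi_w\le\xi,\qquad\alpha\in[\alpha_{\min},1/\rho_+],$$

where $\bar r<1$, $\underline\lambda_j\ge\varepsilon>0$, $\xi<\rho_-$ and $\alpha_{\min}>0$. We allow $w$ on the boundary of the simplex, which by continuity does not change the suprema below. Set $\gamma=1-\alpha_{\min}(\rho_--\xi)$.

The loss on a problem is $\|\beta^N-\beta^*\|^2$. Let $\mathcal L_{gen}(\theta)$ be its expectation under a distribution on the problem space $\mathcal P$. Let $\mathcal L_{train}(\theta)$ be its average over $m$ independent problems from that distribution.

### 2.2 PROBLEM SPACE

**Assumption 2.1.** *Let $s^*,\tilde s\ge1$ and $s^*\le s\le k:=s^*+2\tilde s$ be integers. Let $U\subseteq[d]$ have size $d_0\ge1$, and let $\tau\in[0,1/2]$. Every problem in $\mathcal P$ satisfies the following.*

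*(a) $|S^*|\le s^*$ and $\|\beta^*\|_\infty,\|\nabla L(0)\|_\infty\le B$. The loss $L$ is $C^2$. There is a diagonal matrix $\Gamma$ with diagonal entries in $[\rho_-,\rho_+]$ such that, for all $\beta$ and all $k$-sparse unit vectors $v$,*

$$\rho_-\le v^\top\nabla^2L(\beta)v\le\rho_+,\qquad|v^\top(\nabla^2L(\beta)-\Gamma)v|\le\tau\rho_+.$$

*(b) $\|z\|_\infty\le\lambda_{\max}$. There is a set $S$ with $S^*\subseteq S\subseteq U$ and $|S|\le s$ such that $8|z_j|\le\underline\lambda_j$ for $j\notin S$.*

*(c) For every $\theta\in\Theta$, every iterate has at most $\tilde s$ nonzero entries outside $S^*$.*

We call $\tau$ the *coupling*. Neither $\tau$ nor $U$ imposes a restriction, because one can always take $U=[d]$, $\Gamma=\frac{\rho_++\rho_-}2I$ and $\tau=\frac{\rho_+-\rho_-}{2\rho_+}$.

### 2.3 RELATION TO THE ORIGINAL HYPOTHESES

Condition (a) follows from Assumption C.1 of Chen, Sun & Song (2022). Their lower bound on $K$ implies the condition $\gamma^K\le1/2$ used below.

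**Sparse iterates.** They derive (c) from their Lemma G.4. That lemma requires a bound on the ratio of the thresholds on and off the support, which their parameter space does not enforce.

**Lemma 2.1** (Role of sparsity). *(i) Suppose that $\gamma^K\le1/2$ and that (a) and (b) hold with $S=S^*$ and $s=s^*$. Put $\Lambda_0=\max\{B,\lambda_{\max}\}$. If $\tilde s\ge C\tau^2s(\Lambda_0/\varepsilon)^2$, then (c) holds.*

*(ii) Under the stated hypotheses of their Theorem 4.1 alone, the gap can tend to infinity with $T$, with probability at least $1/4$. See Appendix B for the proof.*

Throughout, $C$ and $c$ denote positive constants depending only on $\rho_\pm,\alpha_{\min},\xi$.

**Threshold floor.** Their floor $\underline\lambda_j$ is the largest value of $8|z_j|\vee\varepsilon$ in the training set, whereas a Rademacher bound requires a fixed class. Assumption 2.1 covers both ways of fixing the class.

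One way is to take the supremum over $\mathcal P$, which gives (b) with $S=S^*$. The other is to take $\underline\lambda_j=\varepsilon$, so that $\Theta$ contains every sample-dependent space. In that case, note that the first layer activates exactly those $j$ with $|\nabla_jL(0)|>\lambda_j^*$. Condition (c) and their assumption $8|z_j|\le|\nabla_jL(0)|$ then give a set $S$ as in (b), with $s=s^*+\tilde s$.

## 3 GENERALIZATION ANALYSIS

How much of the gap is caused by interaction between coordinates? To isolate this part, define the error and the *field* at layer $l$:

$$e^l=\beta^l-\beta^*,\qquad u^l=\nabla L(\beta^{l-1})-z-\Gamma e^{l-1}.$$

Given the fields, each coordinate follows its own scalar recursion.

### 3.1 FIRST MAIN RESULT: UPPER BOUND

Let $t_0$ be the least positive integer with $B\bar r^{t_0}\le\varepsilon$. Define

$$\Lambda_t=\max\{B\bar r^t,\lambda_{\max}\},\quad\mu_l=\Lambda_{\lceil l/K\rceil},\quad R=2+t_0+\log(\lambda_{\max}/\varepsilon),\quad\chi=\sqrt{\log R}.$$

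The number $\chi$ does not depend on $s,d_0,d,m,\tau,K$ or $T$. For fixed $\bar r$, it grows only like $\sqrt{\log\log(\Lambda_0/\varepsilon)}$.

The parameters acting on coordinate $j$ are collected in

$$\theta_j=(t_0\log r_j,\ \log\lambda_j^*,\ w,\ \rho_+\alpha)\in\mathbb R^6.$$

This vector ranges over a convex set $\Omega_j$ contained in a cube of side $R$. For $\theta,\theta'\in\Theta$, put

$$a=\max_{j\in U}\|\theta_j-\theta_j'\|_\infty,\qquad b=\max_{j\le d}\|\theta_j-\theta'_j\|_\infty,\qquad\varrho(\theta,\theta')=\tau(a\wedge1)+\tau^2(b\wedge1).$$

**Lemma 3.1** (Robustness of the field). *Suppose that Assumption 2.1 holds and $\gamma^K\le1/2$. Then for every problem and layer,*

$$\|u_S^l(\theta)-u_S^l(\theta')\|\le C\sqrt s\,\mu_l\,\varrho(\theta,\theta'),\qquad
\big|\|e^l_{\bar S}(\theta)\|^2-\|e^l_{\bar S}(\theta')\|^2\big|\le Cs\mu_l^2\,\varrho(\theta,\theta').$$

*See Appendix C for the proof.*

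Write $\langle x\rangle=\min\{1,\sqrt x\}$ and

$$\Phi=\Big\langle\frac{d_0}{sm}\Big\rangle+\tau\Big\langle\frac{d_0}m\Big\rangle+\tau^2\Big\langle\frac dm\Big\rangle.$$

**Theorem 3.1** (Generalization gap). *Suppose that Assumption 2.1 holds and $\gamma^K\le1/2$. For every distribution on $\mathcal P$, all $T,m\ge1$ and all $x>0$, with probability at least $1-2e^{-x}$,*

$$\sup_{\theta\in\Theta}|\mathcal L_{gen}(\theta)-\mathcal L_{train}(\theta)|\le Cs\Lambda_T^2\Big(\chi\Phi+\sqrt{x/m}\Big).$$

*See Appendix D for the proof.*

*(i) Effect of sparsity.* We always have $s\Phi\le(\sqrt s+2\tau s)\sqrt{d/m}$. For $\tau\le s^{-1/2}$, the theorem improves the order of (1) by a factor of at least $\sqrt{s\log m}$. When $\tau$ is small, it is informative in the range $d/s\ll m\ll d$, where (1) exceeds the trivial bound.

*(ii) Effect of depth.* The whole bound decays as $\bar r^{2T}$ until $\Lambda_T=\lambda_{\max}$. In the earlier bound, the term containing $d$ increases with depth.

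*(iii) Effect of shared supports.* If all supports lie in a common set of size $d_0$, the ambient dimension enters only at second order in $\tau$. The learner does not need to know this set.

## 4 TIGHTNESS

Can any term in Theorem 3.1 be reduced? For the lower bounds we fix

$$\rho_-=\tfrac12,\quad\rho_+=2,\quad\bar r=0.95,\quad\underline\lambda_j=\varepsilon,\quad2\varepsilon\le\lambda_{\max}\le B/3,\quad s=s^*\le\tilde s,\quad2s\le d_0\le d.\tag{2}$$

The constants $c_0,C_0>0$ are absolute.

### 4.1 SECOND MAIN RESULT: LOWER BOUND

**Theorem 4.1** (Lower bound). *Assume (2) and $K\ge C_0\log(2s)$. For all $T,m\ge1$ and $\tau\in[0,1/2]$, there is a distribution on problems satisfying Assumption 2.1, with $z=0$, such that*

$$\mathbb E\sup_{\theta\in\Theta}(\mathcal L_{gen}-\mathcal L_{train})\ge c_0s\Lambda_T^2\Big(\Big\langle\frac{d_0}{sm}\Big\rangle+\tau\Big\langle\frac{d_0}m\Big\rangle\Big).$$

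*If also $T\ge t_0$ and $\tau^2s\ge C_0$, the right side can be replaced by $c_0s\Lambda_T^2\Phi$. See Appendix E for the proof.*

The original setting is $d_0=d$. There the third term of $\Phi$ is dominated by the second. The bounds on the expected gap then match within a factor $C\chi$, simultaneously in $s,d,m,\tau$ and $T$.

## 5 EXTENSION TO SPARSE LINEAR REGRESSION

Consider least-squares problems, with $L(\beta)=\frac1{2n}\|y-X\beta\|^2$. The design may vary between problems.

**Corollary 5.1** (Fewer problems than parameters). *Let $\rho_-=1/2$, $\rho_+=2$ and $\gamma^K\le1/2$. Suppose that every problem satisfies $S^*\subseteq U$, $|S^*|\le s$, $\|\beta^*\|_\infty,\|\nabla L(0)\|_\infty\le B$, and $8|z_j|\le\underline\lambda_j$ for all $j$. Suppose also that $X/\sqrt n$ has restricted isometry constant of order $3s$ at most $\delta\le c\,\varepsilon/\Lambda_0$. Then, with probability at least $1-2e^{-x}$, the uniform gap is at most*

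$$Cs\Lambda_T^2\Big(\chi\sqrt{\tfrac{d_0}{sm}}+\chi\delta\big\langle\tfrac dm\big\rangle+\sqrt{\tfrac xm}\Big).$$

*Proof.* Take $\tilde s=s$, $\Gamma=I$ and $\tau=\delta$. Apply Lemma 2.1(i) and Theorem 3.1. ∎

Standard Gaussian designs have this isometry property with high probability once $n\gtrsim\delta^{-2}s\log(ed/s)$ (Foucart & Rauhut, 2013).

The construction for the coupling term in Theorem 4.1 uses nonquadratic losses. One might therefore hope that $d/s$ problems suffice for all well-conditioned linear regressions. They do not.

**Theorem 5.1** (Least-squares lower bound). *Assume (2), $K\ge C_0\log(2s)$ and $T\ge t_0$. For all $m\ge1$ and $\tau\in[0,1/2]$, there is a distribution on noiseless least-squares problems satisfying Assumption 2.1 such that*

$$\mathbb E\sup_{\theta\in\Theta}(\mathcal L_{gen}-\mathcal L_{train})\ge c_0s\Lambda_T^2\Big(\Big\langle\frac{d_0}{sm}\Big\rangle+e^{-C_0\sqrt{\log(3s)\log\log(3s)}}\;\tau\Big\langle\frac{d_0}m\Big\rangle\Big).$$

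*See Appendix F for the proof.*

## 6 RELATED WORK

Unrolling for sparse recovery goes back to Gregor & LeCun (2010). Chen et al. (2020) related generalization to convergence and stability for quadratic objectives. Chen, Sun & Song (2022), the closest work to ours, extended this approach to `PLISA`. Our use of contraction on sparse vectors follows them and Wang et al. (2014).

Behboodi et al. (2020) and Schnoor et al. (2021) analyze unrolled networks by covering the parameter space, and their sample sizes are at least linear in the number of parameters. Chou et al. (2026) survey this approach. Shultzman et al. (2023) use global and local Rademacher complexities for ISTA and ADMM networks. For tuning many hyperparameters, Le et al. (2026) and Nguyen & Nguyen (2026) prove pseudo-dimension bounds that are also at least linear in the number of parameters. Balcan et al. (2025) obtain distribution-dependent bounds for scalar regression penalties. To our knowledge, neither the rate $\Phi$ nor a lower bound for `PLISA` was known.

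Describing a coordinate by a scalar recursion in an effective field is familiar from message passing (Donoho et al., 2009). Our version is deterministic. We take symmetrization, bounded differences and Dudley's inequality from Boucheron et al. (2013). The lower bounds use an Assouad-type pairing and the Varshamov–Gilbert bound (Tsybakov, 2009). The link between slow uniform convergence and locally decodable codes is due to Briët et al. (2016). Appendix F implements such a decoder in a well-conditioned weighted Lasso.

## 7 DISCUSSION

The worst-case sample complexity of `PLISA` moves from $d/s$ to $d$ as the coupling grows. Our lower bounds concern the uniform gap, which is the quantity bounded in (1). A particular training rule may have a smaller excess risk. We leave open whether $\chi$ can be removed, and the exact subpolynomial factor for least squares.

## A NOTATION AND BASIC FACTS

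Write $\Lambda=\Lambda_T=\mu_N$. We have $\lambda_j^l,|z_j|\le\mu_l$, $|\beta_j^*|\le\mu_0$ and $\mu_{l-1}\le\frac{10}9\mu_l$.

**Geometric sums.** For $h\le l$ we have $\mu_h\le(10/9)^{1+(l-h)/K}\mu_l$. Since $\gamma^K\le1/2$, this gives $\gamma^{l-h}\mu_h\le\frac{10}9\gamma^{(l-h)/2}\mu_l$. Consequently,

$$y_0\le A\mu_0\ \text{ and }\ y_l\le\gamma y_{l-1}+A\mu_l\ \text{ for all }l\quad\Longrightarrow\quad y_l\le CA\mu_l.\tag{3}$$

**Restricted matrices.** Fix a layer and its parameters. At two inputs $\beta,\beta'$, the arguments of the soft threshold differ by $M(\beta-\beta')$, where $M=I-\alpha H+\alpha D$. Here $H$ is the average Hessian on the segment, and $D$ is diagonal with entries in $[0,\xi]$. For $|A|,|A'|\le k$,

$$\|M_{AA}\|\le\gamma,\qquad\|(H-\Gamma)_{AA'}\|\le9\tau\rho_+.\tag{4}$$

The first bound holds because the spectrum of $M_{AA}$ lies in $[0,\gamma]$. For the second, split each of $A,A'$ into three sets of size at most $\lfloor k/2\rfloor$. Each of the nine blocks lies in a principal submatrix of order at most $k$.

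**Scalar maps.** Let $\vartheta\in\Omega_j$ specify the step $\alpha$, the weights $w$, and the threshold $\lambda$ at layer $l$. Define

$$\phi_j^l(x,u;\vartheta)=\mathcal T_{\alpha\lambda}\big(\beta_j^*+x-\alpha[\Gamma_{jj}x+z_j+u+p_w(\lambda,\beta_j^*+x)]\big)-\beta_j^*.$$

Then $e_j^l=\phi_j^l(e_j^{l-1},u_j^l;\theta_j)$. The argument of $\mathcal T$ has slopes in $[0,\gamma]$ as a function of $x$. Hence

$$|\phi_j^l(x,u;\vartheta)-\phi_j^l(x',u';\vartheta)|\le\gamma|x-x'|+\alpha|u-u'|,\qquad|\phi_j^l(0,0;\vartheta)|\le3\alpha\mu_l.\tag{5}$$

For $t\ge t_0$ we have $\lambda=\lambda_j^*$. It follows that $\log\lambda$ is $1$-Lipschitz in $\vartheta$ at every layer. The properties of $p_w$, with $|\mathcal T_a(y)-\mathcal T_{a'}(y')|\le|y-y'|+|a-a'|$, now give

$$\limsup_{\vartheta'\to\vartheta}\frac{|\phi_j^l(x,u;\vartheta')-\phi_j^l(x,u;\vartheta)|}{\|\vartheta'-\vartheta\|_\infty}\le C(|x|+|u|+|z_j|+\lambda).\tag{6}$$

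Since $\Omega_j$ is convex, $\phi_j^l(x,u;\cdot)$ is $C(|x|+|u|+\mu_l)$-Lipschitz on it.

## B RECOVERY GUARANTEE AND PROOF OF LEMMA 2.1

**Lemma B.1.** *Assume the hypotheses of Theorem 3.1, and let $F_l=\operatorname{supp}(\beta^l)\setminus S$. For $|A|\le k$,*

$$\|e^l\|\le C\sqrt s\mu_l,\qquad\|u_A^l\|+\|e^l_{\bar S}\|+\|\lambda^l_{F_l}\|\le C\tau\sqrt s\mu_l.$$

*Proof.* Compare the inputs $\beta^{l-1}$ and $\beta^*$. Outside $S$ we have $\beta_j^*=0$ and $|z_j|\le\lambda_j^l$. Therefore

$$|e_j^l|\le|(Me^{l-1})_j|+3\alpha\mu_l\mathbf 1\{j\in S\}.$$

By (c), $e^{l-1}$ and $e^l$ are supported in a common set of size at most $k$. So (4) gives $\|e^l\|\le\gamma\|e^{l-1}\|+C\sqrt s\mu_l$, and (3) proves the first claim. The bound on $u_A^l$ follows from $u^l=(H-\Gamma)e^{l-1}$ and (4).

For $j\in F_l$ the threshold is exceeded, so

$$|e_j^l|+\tfrac78\alpha\lambda_j^l\le\gamma|e_j^{l-1}|+\alpha|u_j^l|.\tag{7}$$

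Take norms over $F_l$. Since $e^0_{\bar S}=0$, (3) bounds $\|e^l_{\bar S}\|$. Then (7) bounds $\|\lambda_{F_l}^l\|$. ∎

*Proof of Lemma 2.1(i).* Suppose that $l$ is the first layer violating (c). The bounds on $e^{l-1}_{\bar S}$ and $u^l$ use only earlier iterates, so they still hold. Apply (7) on a subset of $F_l$ of size $\tilde s+1\le k$. This gives $(\tilde s+1)\varepsilon^2\le C\tau^2s\Lambda_0^2$, contradicting the hypothesis. ∎

*Proof of Lemma 2.1(ii).* Take $s^*=1$, $\rho_-=1$, $\rho_+=2$ and $\tilde s=819$. Choose $d$ with $x=d/k\ge99$. Let $\beta^*$ be the first basis vector and

$$L(\beta)=\tfrac12(\beta-\beta^*)^\top(I+\mathbf 1\mathbf 1^\top/k)(\beta-\beta^*).$$

Their Assumption C.1 holds, with $z=0$ and $\|\nabla L(0)\|_1=1+x$. Choose $\alpha=1/2$, $r_j=0.9$, $\lambda_j^*=\varepsilon\le0.9/k$, and any admissible $w$.

Put $\Sigma_l=\mathbf 1^\top e^l$. Then $\Sigma_1=(1+x)/20-1\ge4$. In each later layer, the penalty and the threshold together move coordinate $j$ by at most $\lambda_j^l\le|\nabla_jL(0)|$. By induction,

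$$|\Sigma_l|\ge\tfrac{x-1}2|\Sigma_{l-1}|-(1+x)\ge2|\Sigma_{l-1}|.$$

The loss is therefore at least $4^N/d$. Mix this problem equally with the problem $\beta^*=0$, $L=\frac12\|\beta\|^2$, whose loss is zero. With probability at least $1/4$, fewer than half of the training problems are of the first kind. The gap is then at least $4^N/(2md)$. The bound in their Theorem 4.1 stays bounded as $T\to\infty$. ∎

## C ROBUSTNESS: PROOF OF LEMMA 3.1

**Off the support.** Join $\theta$ to $\theta'$ by a segment in the coordinates $(\theta_j)$, parameterized by $[0,1]$. All iterates are Lipschitz along it. At almost every point they are all differentiable, and $\dot\beta_j^l=0$ whenever $\beta_j^l=0$. Fix such a point and put

$$g_j^l=C(|e_j^{l-1}|+|u_j^l|+|z_j|+\lambda_j^l).$$

Lemma B.1 gives $\|g_S^l\|\le C\sqrt s\mu_l$ and $\|g_{F_l}^l\|\le C\tau\sqrt s\mu_l$.

Move a distance $h$ along the segment, and split the increment of layer $l$ into two parts. Changing the parameters at the original input contributes at most $|h|\,bg_j^l+o(h)$ to coordinate $j$, by (6). Changing the input then contributes at most $|h|\,|(M_h\dot e^{l-1})_j|+o(h)$, where the matrices $M_h$ are bounded and satisfy (4).

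Both $\dot e^{l-1}$ and $\dot e^l$ are supported in $\operatorname{supp}\beta^{l-1}\cup\operatorname{supp}\beta^l$, which has size at most $k$. Taking norms over $\operatorname{supp}\beta^l\subseteq S\cup F_l$ gives

$$\|\dot e^l\|\le\gamma\|\dot e^{l-1}\|+C\sqrt s\mu_lb.$$

By (3), $\|\dot e^l\|\le C\sqrt s\mu_lb$. Since $\dot u^l=(\nabla^2L(\beta^{l-1})-\Gamma)\dot e^{l-1}$, (4) gives $\|\dot u^l_{F_l}\|\le C\tau\sqrt s\mu_lb$.

Next, (5) and (6) imply $|\dot e_j^l|\le\gamma|\dot e_j^{l-1}|+\alpha|\dot u_j^l|+bg_j^l$. Take norms over $F_l$ and apply (3) to get $\|\dot e^l_{\bar S}\|\le C\tau\sqrt s\mu_lb$.

Let $\Delta$ denote the difference between the runs with $\theta$ and $\theta'$. Integration and Lemma B.1 yield

$$\|\Delta e^l_{\bar S}\|\le C\tau\sqrt s\mu_l(b\wedge1).\tag{8}$$

Multiplying by $\|e^l_{\bar S}(\theta)\|+\|e^l_{\bar S}(\theta')\|\le C\tau\sqrt s\mu_l$ proves the second claim.

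**On the support.** Compare the two runs directly. We have $M_{S\bar S}=-\alpha(H-\Gamma)_{S\bar S}$, and $\Delta e_{\bar S}^{l-1}$ is $k$-sparse. Thus (4), (6) and Lemma B.1 give

$$\|\Delta e_S^l\|\le\gamma\|\Delta e_S^{l-1}\|+C\tau\|\Delta e_{\bar S}^{l-1}\|+C\sqrt s\mu_la.$$

Apply (3) and (8), and use Lemma B.1 if $a>1$. We obtain

$$\|\Delta e^l\|\le C\sqrt s\mu_l\big((a\wedge1)+\tau(b\wedge1)\big).$$

Finally, $\Delta u^l=(H-\Gamma)\Delta e^{l-1}$ and $\Delta e^{l-1}$ is $k$-sparse. The first claim follows from (4). ∎

## D GENERALIZATION ANALYSIS: PROOF OF THEOREM 3.1

### D.1 DECOUPLED RECURSIONS

A *driver* $\pi$ is either an element of $\Theta$ or a symbol $\circ$. By convention, $u^l(\circ)=0$, $e^N_{\bar S}(\circ)=0$ and $\varrho(\theta,\circ)=2\tau$. By Lemma B.1, the conclusions of Lemma 3.1 that we use extend to drivers.

For $j\in S$ and $\vartheta\in\Omega_j$, define

$$x_j^0=-\beta_j^*,\qquad x_j^l=\phi_j^l(x_j^{l-1},u_j^l(\pi);\vartheta),\qquad h_j(\vartheta,\pi)=(x_j^N)^2.$$

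For $\boldsymbol\vartheta\in\prod_{j\in U}\Omega_j$, set

$$F(\boldsymbol\vartheta,\pi)=\sum_{j\in S}h_j(\vartheta_j,\pi)+\|e^N_{\bar S}(\pi)\|^2.$$

Each coordinate now has its own copy of $\alpha$ and $w$. The true loss at $\theta$ equals $F((\theta_j)_{j\in U},\theta)$.

**Lemma D.1.** *Let $Q=(\sqrt s+\tau s)\Lambda^2$. For each problem and each pair of drivers $\pi,\pi'$ at distance $\varrho$, there are $G,W\in\mathbb R_+^S$ with the following properties. The functions $h_j(\cdot,\pi)$ and $h_j(\cdot,\pi')$ are bounded by $G_j$, are $G_j$-Lipschitz, and differ by at most $W_j$. Moreover,*

$$\|G\|\le CQ,\qquad\|W\|\le CQ\varrho,\qquad\|W\|_1\le Cs\Lambda^2\varrho.$$

*The function $h_j(\cdot,\circ)$ is bounded by $C\Lambda^2$ and is $C\Lambda^2$-Lipschitz.*

*Proof.* Define vectors in $\mathbb R_+^S$, all starting from zero, by

$$X^l=\gamma X^{l-1}+C|u_S^l(\pi)|,\qquad Y^l=\gamma Y^{l-1}+C\big(X^{l-1}+|u_S^l(\pi)|\big),$$
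$$V^l=\gamma V^{l-1}+C|u_S^l(\pi)-u_S^l(\pi')|.$$

By (3), (5) and (6), the following hold uniformly in $\vartheta$:

- $|x_j^l|\le C\mu_l+X_j^l$;
- $x_j^l$ is $(C\mu_l+Y_j^l)$-Lipschitz in $\vartheta$;
- replacing $\pi$ by $\pi'$ changes $x_j^l$ by at most $V_j^l$.

Lemmas B.1 and 3.1, together with (3), give $\|X^l\|,\|Y^l\|\le C\tau\sqrt s\mu_l$ and $\|V^N\|\le C\sqrt s\Lambda\varrho$.

Let $E$ be the sum of the vectors $X^N+Y^N$ for the two drivers. Take $G_j=C(\Lambda+E_j)^2$ and $W_j=C(\Lambda+E_j)V_j^N$. The norm bounds follow from $\|E\|_\infty\le\|E\|\le C\tau\sqrt s\Lambda$ and Cauchy–Schwarz. For the driver $\circ$ we have $X=Y=0$. ∎

Together with Lemma 3.1, this gives

$$|F(\boldsymbol\vartheta,\pi)-F(\boldsymbol\vartheta,\pi')|\le Cs\Lambda^2\varrho(\pi,\pi').\tag{9}$$

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs.

**Lemma D.2.** *If each $g_i:\Omega_j\to\mathbb R$ is $G_i$-Lipschitz and $|g_i|\le\min\{G_i,W_i\}$, then*

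$$\mathbb E\sup_\vartheta\sum_i\sigma_ig_i(\vartheta)\le C\chi\sqrt{\|G\|\|W\|}.$$

*Proof.* For $y\le\|G\|$, the set of vectors $(g_i(\vartheta))_i$ has a $y$-net of size at most $(2R\|G\|/y)^6$. The logarithm of this size is at most $C\chi^2\|G\|/y$. Dudley's integral over $0<y\le\min\{\|G\|,\|W\|\}$ gives the claim. ∎

### D.2 CHAINING OVER DRIVERS

Fix $m$ problems, and index their quantities by $i$. Set $h_{ij}=G_{ij}=W_{ij}=0$ for $j\notin S_i$. For fixed drivers, a supremum over $\boldsymbol\vartheta$ splits into one supremum for each $j\in U$. The off-support terms do not depend on $\boldsymbol\vartheta$, and their signed sum has mean zero.

**Base term.** Let $m_j=|\{i:j\in S_i\}|$, so that $\sum_jm_j\le ms$. Lemmas D.1 and D.2 give

$$\mathbb E\sup_{\boldsymbol\vartheta}\sum_i\sigma_iF_i(\boldsymbol\vartheta,\circ)\le C\chi\Lambda^2\sum_{j\in U}\sqrt{m_j}\le C\chi\Lambda^2\sqrt{d_0ms}.\tag{10}$$

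**One link.** For drivers at distance $\varrho$, let

$$Z_{\pi,\pi'}=\sup_{\boldsymbol\vartheta}\sum_i\sigma_i\big(F_i(\boldsymbol\vartheta,\pi)-F_i(\boldsymbol\vartheta,\pi')\big).$$

The same lemmas and Cauchy–Schwarz give

$$\mathbb EZ_{\pi,\pi'}\le C\chi\sum_{j\in U}\sqrt{\|G_{\cdot j}\|\|W_{\cdot j}\|}\le C\chi\sqrt{d_0\|G\|_F\|W\|_F}\le C\chi Q\sqrt{d_0m\varrho}.\tag{11}$$

By (9) and the bounded differences inequality, $Z_{\pi,\pi'}-\mathbb EZ_{\pi,\pi'}$ is sub-Gaussian with scale $C\sqrt m\,s\Lambda^2\varrho$.

**Nets.** Suppose that $\tau>0$, and choose the integer $\nu_1\ge1$ with $\tau\le2^{-\nu_1}<2\tau$. At level $\nu\ge1$, partition $\Theta$ by a grid of mesh $2^{-\nu}$ in each $\theta_j$ with $j\in U$. If $\nu>\nu_1$, also use a grid of mesh $2^{-(\nu-\nu_1)}$ in every $\theta_j$.

Choose one representative in each nonempty cell, and let $\pi_\nu(\theta)$ be the representative of the cell of $\theta$. Put $\pi_0=\circ$. Then $\varrho(\theta,\pi_\nu(\theta))\le2\tau2^{-\nu}$ for all $\nu\ge0$.

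The links $(\pi_\nu(\theta),\pi_{\nu-1}(\theta))$ have length at most $6\tau2^{-\nu}$. The logarithm of their number is at most $C\chi^2(d_0\nu+d(\nu-\nu_1)_+)$. By (11) and the sub-Gaussian maximal inequality, the expected maximum of $Z$ over these links is at most

$$C\chi\sqrt m\Big(Q\sqrt{d_0}\,2^{-\nu/2}+s\Lambda^2\tau2^{-\nu}\sqrt{d_0\nu+d(\nu-\nu_1)_+}\Big).\tag{12}$$

The sum of (12) over $\nu\le\nu_1$ is at most $C\chi Q\sqrt{md_0}$. The sum over all $\nu$ is at most $C\chi\sqrt m\,(Q\sqrt{d_0}+\tau^2s\Lambda^2\sqrt d)$.

**Summation.** Telescope $F_i((\theta_j),\pi_\nu(\theta))$ in $\nu$, keeping the first argument fixed. By (9), stopping at level $\nu$ leaves an error of at most $Cs\Lambda^2\tau2^{-\nu}$ per problem. We choose the stopping level as follows.

- If $m\le d_0$ or $\tau=0$, stop at level $0$.
- If $d_0<m\le d$, stop at level $\nu_1$.
- If $m>d$, let $\nu\to\infty$.

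In each case, (10) and (12) give

$$\mathbb E_\sigma\sup_\theta\frac1m\sum_i\sigma_i\|e_i^N(\theta)\|^2\le C\chi s\Lambda^2\Big(\sqrt{\tfrac{d_0}{sm}}+\tau\big\langle\tfrac{d_0}m\big\rangle+\tau^2\big\langle\tfrac dm\big\rangle\Big).$$

By Lemma B.1 every loss lies in $[0,Cs\Lambda^2]$, so the first term in parentheses can be truncated at $1$. Symmetrization bounds the expectation of each one-sided uniform gap by twice the expected Rademacher complexity. Applying the bounded differences inequality to both sides completes the proof. ∎

## E LOWER BOUND: PROOF OF THEOREM 4.1

Constants in Appendices E and F are absolute.

### E.1 TWO REDUCTIONS

**Lemma E.1.** *Suppose that $J$ pairs of problems have losses $f_{i,\pm}$. Suppose that for every $v\in\{\pm1\}^J$, some $\theta_v\in\Theta$ satisfies*

$$v_i\big(f_{i,+}(\theta_v)-f_{i,-}(\theta_v)\big)\ge g\quad\text{for all }i.$$

*Then the uniform distribution on these problems has $\mathbb E\sup_\theta(\mathcal L_{gen}-\mathcal L_{train})\ge\frac g4\langle J/m\rangle$.*

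*Proof.* Write the sample as $(I_a,\sigma_a)_{a\le m}$, and put $R_i=\sum_{a:I_a=i}\sigma_a$. Choose $v_i=-\operatorname{sign}R_i$, breaking ties by fair coins. Then $v$ is uniform and independent of $(I_a)$.

The pair averages $(f_{i,+}+f_{i,-})/2$ therefore contribute zero to the expected gap at $\theta_v$. The half-differences contribute at least $\frac g{2m}\sum_i|R_i|$. With $p=m/J$, we have $\mathbb ER_i^2=p$ and $\mathbb ER_i^4\le p+3p^2$. Hölder's inequality gives

$$\mathbb E|R_i|\ge p/\sqrt{1+3p}\ge\tfrac12\min\{p,\sqrt p\}.\qquad\blacksquare$$

We call $g$ the *margin*. It suffices to treat each term of the lower bound separately and take the best distribution. If $\tau\le s^{-1/2}$, the second term is at most the first. For the second term we may thus assume $\tau\ge s^{-1/2}$.

**Reduction to exact minimizers.** All problems below have $z=0$ and $\|\nabla^2L-I\|\le\tau$. All parameters $\theta_v$ use $\alpha=1/2$ and the $\ell_1$ penalty. Each layer of the last block is then a $3/4$-contraction with fixed point

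$$\hat\beta=\arg\min_\beta\ L(\beta)+\textstyle\sum_j\lambda_j^N|\beta_j|.$$

Strong convexity gives $\|\hat\beta-\beta^*\|\le2\sqrt s\Lambda$. Lemma B.1, applied with $\alpha_{\min}=1/2$ and $\xi=0$, gives $\|e^{N-K}\|\le C\sqrt s\Lambda$. Hence the loss differs from $\|\hat\beta-\beta^*\|^2$ by at most $C(3/4)^Ks\Lambda^2$.

Every margin below is at least $cs^{-5}\Lambda^2$. Since $K\ge C_0\log(2s)$, it suffices to compute margins at $\hat\beta$.

### E.2 THREE CONSTRUCTIONS

Each problem here has $\beta^*=B\mathbf 1_S$, where $S\subseteq U$ and $|S|=s$, and has $\nabla L(0)=-\beta^*$. By (2), we have $\Lambda\le0.95B$ and $\max\{0.9^TB,\varepsilon\}\le0.95\Lambda$. So each final threshold on $S$ can be set to any value in $[0.95\Lambda,\Lambda]$. Write $e=\beta-\beta^*$.

**First term.** Take $2J$ disjoint supports, where $J=\lfloor d_0/(2s)\rfloor$, and let $L=\frac12\|e\|^2$. The loss at $\hat\beta$ is $\|\lambda_S^N\|^2$. In pair $i$, put the threshold $\Lambda$ on one support and $0.95\Lambda$ on the other, according to $v_i$. The margin is $cs\Lambda^2$, and Lemma E.1 gives the first term. The iterates stay in $S$, so (c) holds.

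**Bumps and codes.** Fix a smooth function $\zeta$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. The *bump* with center $y$, radius $\ell$ and slope $g$ is

$$e\mapsto g^\top(e-y)\,\zeta(\|e-y\|^2/\ell^2).$$

Its gradient equals $g$ within distance $\ell/2$ of $y$. Direct differentiation bounds its Hessian by $C\|g\|/\ell$, in any dimension.

For $s'\ge1$, put $J'=\max\{1,\lfloor s'/8\rfloor\}$. The Varshamov–Gilbert bound provides vectors $\lambda^v\in\{0.95\Lambda,\Lambda\}^{s'}$, indexed by $v\in\{\pm1\}^{J'}$, with pairwise Hamming distance at least $s'/8$. The balls of radius $\Lambda\sqrt{s'}/120$ around them are disjoint.

**Second term.** Take $\lfloor d_0/s\rfloor$ disjoint supports in $U$, and use the code with $s'=s$ on each. For a support $S$ and $i\le J'$, define

$$L_{i,\pm}=\tfrac12\|e\|^2\pm\Psi_i(e_S).$$

Here $\Psi_i$ is the sum over $v$ of the bumps with center $-\lambda^v$, radius $\Lambda\sqrt s/120$ and slope $v_ih\mathbf 1$, where $h=c\tau\Lambda$.

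For small $c$ we have $\|\nabla^2\Psi_i\|\le\tau$. The bumps vanish near $0$ and near $-B\mathbf 1$, and the iterates stay in $S$. So Assumption 2.1 holds.

At the thresholds $\lambda^v$, the optimality conditions are solved by $e_S=-\lambda^v\mp v_ih\mathbf 1$. Indeed, this point lies where the bump has constant gradient, and $\beta_S>0$ there. The two losses differ by $4v_ih\mathbf 1^\top\lambda^v$. We obtain $J\ge cd_0$ pairs with margin $c\tau s\Lambda^2$, which gives the second term.

**Third term.** Now $T\ge t_0$, so $\lambda^N=\lambda^*$ and $\Lambda=\lambda_{\max}$. Fix one support $S$, and give it the thresholds $\Lambda$. Let $s'=\lfloor c_1\tau^2s\rfloor$ with $c_1$ small. Then $s'\ge1$ if $C_0$ is large. Take $\lfloor(d-s)/s'\rfloor$ disjoint sets $A\subseteq\bar S$ of size $s'$.

For each $A$ and $i\le J'$, form $L_{i,\pm}$ by adding the following bumps, in the variables $(e_S,e_A)$, to $\frac12\|e\|^2$.

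- One large bump has center $(-\Lambda\mathbf 1,0)$, radius $\Lambda\sqrt s/2$ and slope $(0,-2\Lambda\mathbf 1)$.
- For each $v$, a small bump has center $(-\Lambda\mathbf 1,2\Lambda\mathbf 1-\lambda^v)$, radius $\Lambda\sqrt{s'}/120$ and slope $(\pm v_ih\mathbf 1,0)$, where $h=c\tau\Lambda\sqrt{s'/s}$.

For small $c_1$ and $c$, the Hessian of the sum of the bumps has norm at most $\tau$. The small bumps lie where the large one has constant gradient. All bumps vanish near $e=0$ and near $e=-\beta^*$. The iterates stay in $S\cup A$, and $s'\le\tilde s$. So Assumption 2.1 holds.

With the thresholds $\lambda^v$ on $A$, the optimality conditions are solved by

$$e_S=-(\Lambda\pm v_ih)\mathbf 1,\qquad e_A=2\Lambda\mathbf 1-\lambda^v.$$

The two losses differ by $4v_ish\Lambda$. We obtain $J\ge cd$ pairs with margin $c\tau^2s\Lambda^2$. Lemma E.1 finishes the proof. ∎

## F LEAST SQUARES: PROOF OF THEOREM 5.1

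For positive definite $H$, the loss $\frac12e^\top He$ is a least-squares loss with $n=d$, $X=\sqrt d\,H^{1/2}$ and $y=X\beta^*$. The first construction of Appendix E therefore gives the first term. For the second term we may assume that $s$ is large and $\tau\ge s^{-1/2}$, since otherwise the first term dominates up to a constant. Rescale so that $\Lambda=\lambda_{\max}=1$.

**A Reed–Muller code.** Let $\nu=\lceil\sqrt{\log s/\log\log s}\,\rceil$. Let $q$ be the largest power of two with $M:=q^\nu\le s/4$. Then $M>2^{-\nu-2}s$, and

$$q,\ 2^\nu,\ \nu^\nu\le\exp\big(C\sqrt{\log s\log\log s}\big).\tag{13}$$

The homogeneous polynomials of degree $q-1$ on $\mathbb F_q^\nu$ form a space of dimension

$$J'=\binom{q+\nu-2}{\nu-1}\ge\frac{M}{q\nu^\nu}.$$

A nonzero polynomial in this space is a nonzero function, so the point evaluations span its dual. Choose nonzero points $y_1,\dots,y_{J'}$ whose evaluations form a basis.

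The sum $\sum_{t\in\mathbb F_q}t^a$ is $0$ for $0\le a<q-1$ and is $1$ for $a=q-1$. Hence every $P$ in the space satisfies

$$\sum_{t\in\mathbb F_q}P(x+ty_i)=P(y_i)\quad\text{for all }x.$$

Let $\operatorname{Tr}:\mathbb F_q\to\{0,1\}$ be the trace. Given $v\in\{\pm1\}^{J'}$, choose $P$ with $(-1)^{\operatorname{Tr}P(y_i)}=v_i$ for all $i$. Put $\lambda_x=1-\frac12\operatorname{Tr}P(x)$. Every line $\ell$ in direction $y_i$ then satisfies

$$n_\ell:=2\sum_{x\in\ell}\lambda_x\in\{q,\dots,2q\},\qquad(-1)^{n_\ell}=v_i.\tag{14}$$

**The problems.** Work in a block of $s$ coordinates of $U$. Identify $M$ of them with $\mathbb F_q^\nu$, and give these the signal $\beta_x^*=2$ and the thresholds $\lambda_x$. Reserve another $2(q+1)M/q\le3M$ *auxiliary* coordinates, with threshold $1$.

In pair $i$, assign $2(q+1)$ auxiliary coordinates to each of the $M/q$ lines in direction $y_i$. Let $W$ be the symmetric adjacency matrix that joins each auxiliary coordinate to the points of its line. Both problems of the pair use

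$$H=I+\omega W,\qquad\omega=c\tau q^{-3}.$$

The row sums of $W$ are at most $3q$, so $\|H-I\|\le\tau$.

An auxiliary coordinate with *offset* $a$ has signal $1-\omega a/2$. Each line has two auxiliary coordinates for each $\kappa\in\{q,\dots,2q\}$. In problem $(i,+)$, their offsets are $(\kappa,\kappa)$ for even $\kappa$ and $(\kappa-1,\kappa+1)$ for odd $\kappa$. Problem $(i,-)$ reverses this rule. All other signals are zero.

We have $\|\nabla L(0)\|_\infty\le3\le B$, and the iterates stay in the support. So Assumption 2.1 holds.

**The minimizer.** Put $g=\beta^*-\hat\beta$. The optimality condition is $\hat\beta=\mathcal T_\lambda(\beta^*+\omega Wg)$. It gives $\|g\|_\infty\le1+3q\omega\|g\|_\infty$, and hence $\|g\|_\infty\le2$. The argument of $\mathcal T_\lambda$ is thus positive on the support, so there

$$g=\min\{\beta^*,\lambda-\omega Wg\}.$$

This shows that $g=\lambda+O(q\omega)$ entrywise on the support. Substituting once more gives

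$$g_x=\lambda_x-2(q+1)\omega+O(q^2\omega^2),\qquad g_{\rm aux}^2=1-\omega\max\{a,n_\ell\}+O(q^2\omega^2).$$

The main term of $g_x$ is the same in both problems. For integers $\kappa$ and $n_\ell$,

$$\max\{\kappa-1,n_\ell\}+\max\{\kappa+1,n_\ell\}-2\max\{\kappa,n_\ell\}=\mathbf 1\{n_\ell=\kappa\}.$$

By (14), each line and its auxiliary coordinates therefore contribute $\omega v_i+O(q^3\omega^2)$ to the difference of the two losses. For small $c$, the margin is at least $M\omega/(2q)\ge c\tau Mq^{-4}$.

Repeat the construction on $\lfloor d_0/s\rfloor$ disjoint blocks. By (13), the number of pairs is at least $d_0e^{-C\sqrt{\log s\log\log s}}$, and the margin is at least $\tau s\,e^{-C\sqrt{\log s\log\log s}}$. The reductions of Appendix E.1 complete the proof. ∎
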